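# Optimal Loss Estimation for Combined Probabilities with Applications to Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a sample reveals the error of an estimate of its combined probabilities, and answer up to logarithmic factors, uniformly over all discrete distributions. In KL divergence, the error of a label-invariant estimator can be measured more finely than the combined probabilities themselves can be estimated. In $\ell_1$ distance it cannot.

**Keywords:** Good-Turing estimators, loss estimation, label invariance, adaptive confidence sets

## 1. Introduction

Let $M_\mu$ be the total probability of the symbols seen exactly $\mu$ times among $n$ independent draws from a discrete distribution $p$. Acharya, Jafarpour, Orlitsky and Suresh (2013) proved that $M=(M_0,\dots,M_n)$ can be estimated to KL divergence $\widetilde O(n^{-1/2})$ and $\ell_1$ distance $\widetilde O(n^{-1/4})$ for all $p$, and that neither exponent can be improved.

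On a given sample, a given estimator may do much better or much worse. *Can the same sample tell us its error?* Since $M$ cannot be located more precisely than these rates, one might expect that errors cannot be measured more precisely either. This is true for $\ell_1$ distance and false for KL divergence. Specifically, we:

1. Construct a near-linear-time procedure that sees only the sample and the output of a label-invariant estimator, and finds its KL loss $D$ to within $\widetilde O(n^{-1/3}\sqrt D+n^{-2/3})$. We prove a matching lower bound at every loss level from $n^{-2/3}$ to a constant.
2. Give a rate-optimal estimator that reports its own KL loss to within $\widetilde O(n^{-3/4})$, and show that no estimator can improve this exponent.
3. Derive a KL confidence ball whose radius exceeds by only $\widetilde O(n^{-2/3})$ the loss of any label-invariant estimator, even one designed for $p$.
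4. Show that $\ell_1$ confidence balls cannot adapt in this way. The best bound that can be certified for an $\ell_1$ error $r\le n^{-1/4}$ is $\widetilde\Theta(\sqrt r\,n^{-1/8}+n^{-1/3})$.

Sections 2 and 3 treat loss estimation and confidence sets. Section 4 describes the construction and proves the main theorem from five lemmas. The appendices contain all remaining proofs.

## 2. Loss estimation

### 2.1. Background

Let $N_x$ be the multiplicity of symbol $x$ in the sample $X^n$, so that $M_\mu=\sum_{x:N_x=\mu}p_x$. Let $\Phi_\mu$ count the symbols of multiplicity $\mu\ge1$. The sequence $(\Phi_1,\Phi_2,\dots)$ is the *profile*, and $\mu$ is *occupied* if $\Phi_\mu>0$. The vector $M$ is supported on the set $\mathcal S$ consisting of $0$ and the occupied multiplicities. For nonnegative vectors, write
$$D(a\|b)=\sum_\mu\Big(a_\mu\ln\frac{a_\mu}{b_\mu}-a_\mu+b_\mu\Big).$$

An *estimator* maps the sample, possibly at random, to a probability vector $q$. It is *label-invariant* if renaming the symbols does not affect its output. We allow it to be designed with knowledge of $p$, as when it was trained on other data from the same source.

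An estimator is *regular* if $q_\mu\ge n^{-5}$ on $\mathcal S$. The estimator of Acharya et al. is regular. Any estimator becomes regular when mixed with weight $n^{-2}$ of the uniform vector, which adds at most $O(n^{-2})$ to its loss.

An *auditor* is a function $A(X^n,q)$ meant to approximate the realized loss $D(M\|q)$. It knows neither $p$ nor the rule that produced $q$. Holding out data does not directly help, since that changes the multiplicities and hence the target.

Throughout, $n$ exceeds an absolute constant, and $\widetilde O,\widetilde\Omega$ hide absolute powers of $\ln n$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$, uniformly over distributions and estimators. An event holds *with high probability* (w.h.p.) if its failure probability is negligible.

### 2.2. Previous results

McAllester and Schapire (2000), Drukh and Mansour (2004), and Acharya et al. (2013) bounded the worst-case error of the estimator of Good (1953) and its refinements. Comparing $q$ with the last of these estimates determines its $\ell_1$ or Hellinger error to within $\widetilde O(n^{-1/4})$. This says nothing further when $q$ is itself rate-optimal.

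Orlitsky and Suresh (2015) observed that $D(M\|q)$ is also a prediction loss. It is the excess log-loss over the best predictor that treats equally frequent symbols alike. Hao and Orlitsky (2019, 2020) gave an estimator with loss $\widetilde O(|\mathcal S|/n)$. This observable bound is the closest result we know, but it is one-sided, concerns one estimator, and can be loose by a power of $n$ (Example 5).

Loss estimation for Gaussian means goes back to Stein (1981). Feldman et al. (2026) treat the missing mass and the risk of a trained predictor as probabilities of single data-dependent events. Our target is instead a nonlinear function of as many as order $\sqrt n$ such probabilities.

### 2.3. New results

**Theorem 1** *There is an auditor $A$, computable with $\widetilde O(n)$ real operations, such that for every $p$ and every regular label-invariant estimator, w.h.p.*
$$|A(X^n,q)-D(M\|q)|=\widetilde O\Big(n^{-1/3}\sqrt{D(M\|q)}+n^{-2/3}\Big).$$

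Thus any loss above $n^{-2/3+\epsilon}$ is found to within a factor $1+o(1)$. For the estimator of Acharya et al., the additive accuracy is $\widetilde O(n^{-7/12})$. The next theorem shows that the bound is tight.

**Theorem 2** *For every auditor and every $\epsilon\in[n^{-1/3},1/2]$, there are a distribution and a regular label-invariant estimator such that $D(M\|q)=\Theta(\epsilon^2)$ w.h.p., while $|A-D(M\|q)|=\widetilde\Omega(\epsilon n^{-1/3})$ with probability at least $1/3$.*

If the estimator and its loss estimate are designed together, the exponent changes.

**Theorem 3** *(a) There are a label-invariant estimator $q$ and a statistic $B(X^n)$ such that for every $p$, w.h.p.*
$$D(M\|q)=\widetilde O(n^{-1/2})\quad\text{and}\quad|B-D(M\|q)|=\widetilde O(n^{-3/4}).$$
*(b) For every estimator that is positive on $\mathcal S$ and every statistic $B$, some $p$ has $|B-D(M\|q)|=\widetilde\Omega(n^{-3/4})$ with probability at least $1/2$.*

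## 3. Confidence sets

### 3.1. Background

A confidence ball consists of a center $q(X^n)$ and a radius $U(X^n)$. It is *valid* if, for every $p$, the loss of $q$ is at most $U$ with probability at least $0.9$. We would like $U$ to be small whenever some label-invariant estimator has small loss.

### 3.2. Previous results

Orlitsky and Suresh (2015) showed that every estimator trails the best label-invariant one by $\widetilde\Omega(n^{-2/3})$ in expected KL loss for some $p$. Han, Niles-Weed, Shen and Wu (2025) attained this rate in expectation under Poisson sampling, up to logarithms of $n$ and of the alphabet size. Neither result provides an observable radius.

The study of adaptive confidence balls in Gaussian models goes back to Li (1989). The square root in Theorems 6 and 7 is a relative of the one found in tolerant distribution testing by Canonne, Jain, Kamath and Li (2022).

### 3.3. New results

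In KL divergence, a valid radius costs no more than estimation alone.

**Corollary 4** *There are an estimator $\bar F$ and a statistic $U$, computable with $\widetilde O(n)$ operations, such that for every $p$ and every regular label-invariant $q$, w.h.p.*
$$D(M\|\bar F)\le U\le D(M\|q)+\widetilde O(n^{-2/3})\quad\text{and}\quad\|M-\bar F\|_1\le2\|M-q\|_1+\widetilde O(n^{-1/3}).$$

**Example 5** *Take about $n^{1/4}$ well-separated probability values of order $n^{-1/2}$, each shared by about $n^{1/4}$ symbols (Appendix C.2, with $\theta=0$). Most symbols have distinct multiplicities, so $|\mathcal S|/n=\widetilde\Theta(n^{-1/2})$. Yet rounding each frequency to the nearest value recovers $M$ w.h.p., so $U=\widetilde O(n^{-2/3})$.*

In $\ell_1$ distance, what can be certified is essentially the geometric mean of the actual and worst-case errors.

**Theorem 6** *There is a function $U(X^n,q)$ such that for every $p$ and every label-invariant estimator, w.h.p. its error $r=\|M-q\|_1$ satisfies*
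$$r\le U\le r+\widetilde O\big(\sqrt r\,n^{-1/8}+n^{-1/3}\big).$$

**Theorem 7** *(a) There is a label-invariant estimator $q^\circ$, depending only on $n$, with the following property. For every valid $\ell_1$ ball and every $0<r\le n^{-1/4}$, some $p$ has $\|M-q^\circ\|_1\le r$ w.h.p., while $U=\Omega(\sqrt r\,n^{-1/8}/\ln^{3.5}n)$ with probability at least $1/2$.*

*(b) Suppose $U(X^n,q)$ is a valid $\ell_1$ radius for every label-invariant estimator. Then for some $p$ and some such estimator, $q=M$ w.h.p., while $U=\widetilde\Omega(n^{-1/3})$ with probability at least $1/2$.*

With $r=n^{-1/3}$, part (a) gives distributions on which $\bar F$ has error $\widetilde O(n^{-1/3})$ but a valid radius must be $\widetilde\Omega(n^{-7/24})$.

It also shows that no statistic estimates the $\ell_1$ error of $q^\circ$ to within $r=n^{-1/4}/\ln^8n$ with probability $0.9$ for all $p$. Adding $r$ to such a statistic would give a valid radius that is usually at most $3r$ on the distribution in (a), a contradiction.

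## 4. Analysis of loss estimation

We split $M$ into the genie-aided estimate of Acharya et al. and a residual. The residual is unobservable, but its length is predictable, and it is nearly orthogonal to any vector computed from the profile. A Pythagorean identity then gives the distance from $M$ to $q$.

### 4.1. Poisson sampling

Write $\ell=\ln n$, and $a\lesssim b$ for $a=\widetilde O(b)$.

Given the multiplicities, the partition of sample positions by symbol is uniform among partitions with the observed profile. A label-invariant estimator is therefore a function of the profile and independent randomness. We condition on that randomness.

For the upper bounds, we take the $N_x$ to be independent Poisson variables with means $\lambda_x=np_x$ and mass functions $P_x$. On samples of size other than $n$, let the audited estimator be uniform on $\mathcal S$. The sample size equals $n$ with probability at least $1/(e\sqrt n)$, so high-probability statements transfer to fixed $n$.

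Let $\mathcal I$ be the set of integers in $[n^{1/12},n^{3/4}]$. Since $\Pr(N_x\ge m)\le\lambda_x\Pr(N_x\ge m-1)$, w.h.p. no symbol with $\lambda_x<n^{1/12}/2$ has multiplicity at least $n^{1/12}$. When analyzing such multiplicities we omit these symbols from all sums and counts. At most $n$ symbols remain.

We use a threshold $T\in\{n^{1/2},n^{2/3}\}$ and put $\mathcal I_T=\{\mu\in\mathcal I:\mu\le T\}$.

### 4.2. The residual of the genie-aided estimator

Let $f_\mu=\mathbb E\Phi_\mu$. For $\mu\in\mathcal I$ and $i=0,1,2$, define
$$z_x(\mu)=\frac{\lambda_x-\mu}{\sqrt\mu},\qquad g_i(\mu)=\sum_xP_x(\mu)z_x(\mu)^i.$$
Thus $g_0(\mu)=f_\mu$. The Chernoff bound gives
$$\sum_{x:|z_x(\mu)|>\ell}P_x(\mu)\big(1+z_x(\mu)^2\big)\le e^{-\ell^2/3}.\tag{1}$$

Call $\mu$ *live* if $f_\mu\ge e^{-\ell^2/5}$. For live $\mu$, put $s_\mu=g_1/g_0$ and $v_\mu=g_2/g_0-s_\mu^2$. Otherwise put $s_\mu=v_\mu=0$. By (1), $|s_\mu|\le2\ell$ and $0\le v_\mu\le2\ell^2$. For live occupied $\mu$, let
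$$Y_\mu=\frac1{\sqrt{\Phi_\mu}}\sum_{x:N_x=\mu}\big(z_x(\mu)-s_\mu\big),\quad\text{so that}\quad nM_\mu=\Phi_\mu(\mu+\sqrt\mu\,s_\mu)+\sqrt{\mu\Phi_\mu}\,Y_\mu.\tag{2}$$
Otherwise let $Y_\mu=0$. Since $\mu+\sqrt\mu\,s_\mu=(\mu+1)f_{\mu+1}/f_\mu$, the first term in $nM_\mu$ is $n$ times the genie-aided estimate.

**Lemma 8 (Length)** *For any deterministic $\omega_\mu\in[0,1]$, w.h.p.*
$$\Big|\sum_{\mu\in\mathcal I}\omega_\mu\big(Y_\mu^2-(1-e^{-f_\mu})v_\mu\big)\Big|\lesssim n^{1/4}.$$

**Lemma 9 (Orthogonality)** *Let $b$ be any vector-valued function of the profile, possibly depending on $p$. W.h.p.*
$$\Big|\sum_{\mu\in\mathcal I_T}b_\mu Y_\mu\Big|\lesssim T^{1/4}\|b\|_2.$$

Lemma 9 needs no stability assumption on $b$, which is why Theorem 1 covers arbitrary label-invariant rules.

### 4.3. Estimating the moments

The identity $\lambda_xP_x(\mu)=(\mu+1)P_x(\mu+1)$ gives $g_i(\mu)=\Gamma_if$, where for a sequence $R$,
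$$\Gamma_0R=R_\mu,\qquad\Gamma_1R=\frac{(\mu+1)R_{\mu+1}-\mu R_\mu}{\sqrt\mu},$$
$$\Gamma_2R=\frac{(\mu+1)(\mu+2)R_{\mu+2}-2\mu(\mu+1)R_{\mu+1}+\mu^2R_\mu}{\mu}.$$
Like Acharya et al., we smooth neighboring values of the profile, but to a higher order. Let $K=\lceil\ell\rceil$ and $w=\lfloor\sqrt\mu/\ell\rfloor$. Fit a polynomial $R$ of degree at most $K$ to $\Phi_\mu,\dots,\Phi_{\mu+w}$ by least squares, and set $\hat g_i(\mu)=\Gamma_iR$.

**Lemma 10** *Let $\rho_\mu=\ell^{C_0}/\sqrt\mu$ for a large absolute constant $C_0$.*

*(a) W.h.p., $|\hat g_i(\mu)-g_i(\mu)|\le\frac12\sqrt{\rho_\mu(f_\mu+\rho_\mu)}$ for all $i$ and all $\mu\in\mathcal I$.*

*(b) If deterministic coefficients satisfy $|c_{i,\mu}|\lesssim(1+f_\mu)^{-1}+\mathbb 1[\mu>\sqrt n]$, then w.h.p. $|\sum_{i,\mu}c_{i,\mu}(\hat g_i(\mu)-g_i(\mu))|\lesssim n^{1/4}$.*

### 4.4. Proposed auditor

Let $\hat s_\mu=\hat g_1/(\hat g_0+\rho_\mu)$. Set $F_\mu=0$ outside $\mathcal S$, and on $\mathcal S$ let
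$$nF_\mu=\begin{cases}(\mu+1)\Phi_{\mu+1}+1&\mu<n^{1/12},\\ \Phi_\mu(\mu+\sqrt\mu\,\hat s_\mu)&\mu\in\mathcal I_T,\\ \mu\Phi_\mu&\mu>T.\end{cases}$$
Write $\Sigma=\sum_\mu F_\mu$ and $\bar F=F/\Sigma$. Then
$$D(M\|\bar F)=D(M\|F)-(\Sigma-1-\ln\Sigma)\le D(M\|F).\tag{3}$$
For $\beta\in\{0,\sqrt n\}$, define
$$\omega_\mu(u)=\frac{\mu(1+u)}{\mu(1+u)+\beta},\qquad H_\mu(u,b,c)=\omega_\mu(u)(1-e^{-u})\Big(\frac cu-\frac{b^2}{u^2}\Big),$$
$$\hat V_\beta=\sum_{\mu\in\mathcal I_T}H_\mu\big(\hat g_0(\mu)+\rho_\mu,\ \hat g_1(\mu),\ \hat g_2(\mu)\big).$$
If some $\hat g_0+\rho_\mu$ or some $F_\mu$ on $\mathcal S$ is not positive, take $F$ uniform on $\mathcal S$ and $\hat V_\beta=0$. By Lemmas 10 and 11 this has negligible probability.

The auditor uses $T=n^{2/3}$ and returns
$$A(X^n,q)=\frac{\hat V_0}{2n}+D(F\|q).$$
It takes $\widetilde O(n+\sum_{\mu\le T}\sqrt\mu)=\widetilde O(n)$ operations.

**Lemma 11** *Let $e_\mu=\sqrt{\Phi_\mu}(\hat s_\mu-s_\mu)$. W.h.p., with $\mu$ ranging over $\mathcal I_T$,*
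$$\max|\hat s_\mu|\lesssim1,\qquad\sum e_\mu^2\lesssim\sqrt T,\qquad\Big|\hat V_\beta-\sum\omega_\mu(f_\mu)Y_\mu^2\Big|\lesssim\sqrt T.$$

**Lemma 12** *(a) W.h.p., the terms of $nD(M\|F)$ with $\mu\le T$ sum to $\hat V_0/2\pm\widetilde O(\sqrt T)$.*

*(b) Let $T=n^{2/3}$ and let $h$ be any function of the profile. W.h.p., $\Sigma=O(1)$ and*
$$\Big|D(M\|F)-\frac{\hat V_0}{2n}\Big|\lesssim n^{-2/3},\qquad\Big|\sum_{\mu\in\mathcal S}h_\mu(M_\mu-F_\mu)\Big|\lesssim n^{-1/3}\Big(\sum_{\mu\in\mathcal S}F_\mu h_\mu^2\Big)^{1/2}.$$

### 4.5. Proofs of Theorem 1 and Corollary 4

With $h_\mu=\ln(F_\mu/q_\mu)$, we have the identity
$$D(M\|q)=D(M\|F)+D(F\|q)+\sum_{\mu\in\mathcal S}h_\mu(M_\mu-F_\mu).\tag{4}$$
Regularity gives $h_\mu\le O(\ell)$. Every real $h$ satisfies $h^2\le(2+\max(h,0))(h-1+e^{-h})$, so $\sum F_\mu h_\mu^2\lesssim D(F\|q)$. By Lemma 12, the last sum in (4) is at most $\eta\sqrt{D(F\|q)}$ in absolute value, where $\eta\lesssim n^{-1/3}$. Hence
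$$D(M\|q)\ge D(M\|F)+\tfrac12D(F\|q)-\tfrac12\eta^2.\tag{5}$$
In particular $D(F\|q)\le2D(M\|q)+\eta^2$. Using this in the bound on the last sum of (4), and replacing $D(M\|F)$ by $\hat V_0/2n$, proves Theorem 1.

For the corollary, take $U=\hat V_0/2n+\ell^Cn^{-2/3}$ with $C$ large. The KL inequalities follow from (3), (5) and Lemma 12. Taking $h=\operatorname{sign}(F-q)$ in Lemma 12 gives $\|F-q\|_1\le\|M-q\|_1+\widetilde O(n^{-1/3})$, and taking $h=1$ gives $\|F-\bar F\|_1\lesssim n^{-1/3}$. The triangle inequality completes the proof. ∎

## References

J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Optimal probability estimation with applications to prediction and classification. *COLT*, 2013.

S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart. Moment inequalities for functions of independent random variables. *Annals of Probability*, 2005.

C. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

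E. Drukh and Y. Mansour. Concentration bounds for unigrams language model. *COLT*, 2004.

P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 1945.

V. Feldman, S. Kale, V. Raman, K. Talwar, and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 1953.

Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu. Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.

Y. Hao and A. Orlitsky. Doubly-competitive distribution estimation. *ICML*, 2019.

Y. Hao and A. Orlitsky. Profile entropy: A fundamental measure for the learnability and compressibility of discrete distributions. arXiv:2002.11665, 2020.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

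K.-C. Li. Honest confidence regions for nonparametric regression. *Annals of Statistics*, 1989.

D. McAllester and R. Schapire. On the convergence rate of Good-Turing estimators. *COLT*, 2000.

A. Orlitsky and A. T. Suresh. Competitive distribution estimation: Why is Good-Turing good. *NIPS*, 2015.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.

## Appendix A. Useful facts

**Fact 13 (Bernstein)** *A sum of independent variables, each bounded by $b$ in absolute value and with total variance at most $\sigma^2$, is within $\ell\sigma+\ell^2b$ of its mean with probability $1-e^{-\Omega(\ell^2)}$.*

**Fact 14 (Boucheron et al., 2005)** *Let $Z$ be a function of finitely many independent variables, and obtain $Z^{(x)}$ by resampling the $x$th. For $m\ge2$,*
$$\|Z-\mathbb EZ\|_m\le C\sqrt m\,\Big\|\sum_x(Z-Z^{(x)})^2\Big\|_{m/2}^{1/2}.$$

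**Fact 15 (Markov)** *A polynomial $R$ of degree at most $K$ satisfies $\|R'\|_\infty\le2K^2\|R\|_\infty/w$ on any interval of length $w$.*

**Fact 16 (Erdős, 1945)** *If each of $m$ independent variables is uniform on two values at least $\delta$ apart, their sum falls in any given interval shorter than $\delta$ with probability at most $m^{-1/2}$.*

Splitting at $\mu=\sqrt n$ and using $\sum\mu f_\mu\le n$ gives
$$\sum_{\mu>\sqrt n}f_\mu\le\sqrt n,\qquad\sum_{\mu\ge1}\min(1,f_\mu)\le2\sqrt n,\qquad\sum_{\mu\ge1}\frac{\min(1,f_\mu)}{\sqrt\mu}\le3n^{1/4}.\tag{6}$$

**Claim 17** *With probability $1-e^{-\Omega(\ell^2)}$ the sample is typical, meaning that:*

- *its size is at most $2n$, so at most $2\sqrt n$ multiplicities are occupied;*
- *$|\lambda_x-N_x|\le\ell\sqrt{N_x}$ whenever $N_x\ge n^{1/12}$;*
- *every occupied $\mu\in\mathcal I$ is live;*
- *$1+\Phi_\mu\lesssim1+f_\mu\lesssim1+\Phi_\mu$ and $|Y_\mu|\lesssim1$ for all $\mu\in\mathcal I$.*

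**Proof** All but the bound on $Y_\mu$ follow from Chernoff and union bounds. In the sum defining $\sqrt{\Phi_\mu}Y_\mu$, keep only symbols with $|z_x(\mu)|\le\ell$. The terms are at most $3\ell$ in absolute value, their total variance is at most $9\ell^2f_\mu$, and their total mean is negligible by (1). Fact 13 bounds the sum by $\widetilde O(\sqrt{1+f_\mu})$, which is $\widetilde O(\sqrt{\Phi_\mu})$ for occupied $\mu$. ∎

## Appendix B. Proofs of the upper bounds

### B.1. Proof of Lemma 8

We first compute the mean. Fix a live $\mu$ and drop it from the notation. Put $\pi_x=P_x(\mu)\le\epsilon:=\mu^{-1/2}$ and $u_x=z_x-s$. Then $\sum\pi_xu_x=0$ and $\sum\pi_xu_x^2=fv$.

Use $1/j=\int_0^1(1-y)^{j-1}dy$ and expand the square. With $a_x=\pi_x/(1-\pi_xy)$, this gives
$$\mathbb EY^2=\int_0^1\prod_x(1-\pi_xy)\Big[\sum_xa_xu_x^2+(1-y)\Big(\big(\sum_xa_xu_x\big)^2-\sum_xa_x^2u_x^2\Big)\Big]dy.$$
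The product lies between $e^{-fy}(1-\epsilon fy)$ and $e^{-fy}$. By centering and Cauchy–Schwarz, $|\sum a_xu_x|\le2\epsilon yf\sqrt v$. The bracket is therefore $fv\,(1+O(\epsilon(1+fy)))$, and
$$\mathbb EY^2=(1-e^{-f})v+O\big(\epsilon v\min(1,f)\big).$$
By (6), these errors total $\widetilde O(n^{1/4})$.

Next apply Fact 14 to $Z=\sum\omega_\mu Y_\mu^2$. Except with probability $e^{-\Omega(\ell^2)}$, the sample and all its resampled versions are typical. Resampling $N_x$ affects at most two terms. Each affected $Y_\mu^2$ moves between $S^2/j$ (read as $0$ if $j=0$) and $(S+u)^2/(j+1)$, where $|S|\lesssim\sqrt j$, $|u|\lesssim1$ and $1+f_\mu\lesssim1+j$. It thus changes by $\widetilde O((1+f_\mu)^{-1/2})$.

By (6) and Fact 13, $\sum_x\mathbb 1[N_x\in\mathcal I]/(1+f_{N_x})\lesssim\sqrt n$, and the same holds for the resampled values. Hence $\sum_x(Z-Z^{(x)})^2\lesssim\sqrt n$ except with probability $e^{-\Omega(\ell^2)}$. This sum is always at most $n^{O(1)}$. For $m=c\ell$ with $c$ small, Fact 14 gives $\|Z-\mathbb EZ\|_m\lesssim n^{1/4}$. A deviation $\ell$ times this norm has probability at most $\ell^{-c\ell}$, which is negligible. ∎

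### B.2. Proof of Lemma 9

We view each multiplicity as a thinning of an auxiliary larger count, following the interpolation idea of Han et al. (2025). We then confine the larger counts to a sparse lattice, which permits a change of measure.

Let $\mathcal X_1=\{x:n^{1/12}/2\le\lambda_x\le2T\}$. Condition on all other multiplicities, which w.h.p. avoid $\mathcal I_T$. Now $b$ is a function of the multiset $\{N_x:x\in\mathcal X_1\}$. We may assume that $\|b\|_2\le1$ and that $b$ vanishes except at live occupied $\mu\in\mathcal I_T$.

**Auxiliary counts.** Let $d_x$ be the power of two in $(\sqrt{\lambda_x}/2\ell,\sqrt{\lambda_x}/\ell]$. Let $\Pi_x$ be the law of two independent $\mathrm{Poi}(\lambda_x)$ variables $(N,N')$, conditioned on $d_x$ dividing $N+N'$.

At a nontrivial $d_x$th root of unity, the Poisson generating function has modulus at most $e^{-8\lambda_x/d_x^2}\le e^{-8\ell^2}$. Before conditioning, each residue of $N'$ therefore has probability $1/d_x$, up to negligible relative error. Also $\mathbb E[N'\mathbb 1(N'\equiv j)]=\lambda_x\Pr(N'\equiv j-1)$.

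Let $\zeta$ be $(N'-N)/\sqrt N$ clipped to $[-3\ell,3\ell]$. Under $\Pi_x$:

1. $N$ has mass function $P_x$, up to negligible relative error.
2. If $\mu\in\mathcal I_T$ and $|z_x(\mu)|\le\ell$, then $\mathbb E[\zeta\mid N=\mu]-z_x(\mu)$ is negligible. Clipping is harmless because the conditional mass function of $N'$ is at most $2d_xP_x$.
3. Given $N+N'=z$, we have $N\sim\mathrm{Bin}(z,1/2)$, whatever $x$ is.

By property 1, we may work under $\mathbb P=\prod_{x\in\mathcal X_1}\Pi_x$. Define the following function of the multiset of pairs, omitting pairs with $b_N=0$:
$$W=\sum_{\text{pairs}}\frac{b_N}{\sqrt{\Phi_N}}(\zeta-s_N).$$
The squared coefficients sum to at most one. Conditioning on the $N_x$, property 2 and Hoeffding's inequality give $|W-\sum b_\mu Y_\mu|\le\ell^3$ w.h.p. It remains to bound $W$.

**A comparison model.** Under $\mathbb Q$, each $x\in\mathcal X_1$ independently contributes a $\mathrm{Poi}(1)$ number of pairs drawn from $\Pi_x$. The pairs then form a Poisson process, so given their first coordinates, their second coordinates are independent.

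At a live $\mu$, the conditional mean of $\zeta$ differs negligibly from $s_\mu$, by (1) and properties 1 and 2. Let $E$ be the event that there are at most $n$ pairs and $|W|>\ell^4T^{1/4}+1$. Hoeffding's inequality gives
$$\mathbb Q(E)\le2\exp(-\ell^6\sqrt T/18).$$

**Change of measure.** Let $J_z$ count the pairs with sum $z$. By property 3, the multiset of pairs has the same conditional law given $J$ under $\mathbb P$ and $\mathbb Q$.

Let $\mathcal Z$ be the union over $x$ of the multiples of $d_x$ in $[0,4\lambda_x]$. There are $O(\ell)$ values of $d_x$, so $|\mathcal Z|=O(\ell^2\sqrt T)$. In both models, the expected number of pairs with sum outside $\mathcal Z$ is negligible.

Under $\mathbb Q$ the $J_z$ are independent Poisson variables, with means $\theta_z$, say. Under $\mathbb P$ each $J_z$ is a sum of at most $n$ independent indicators and has the same mean. The Chernoff and Stirling bounds give, for $0\le j\le n$,
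$$\mathbb P(J_z=j)\le e^{-\theta_z}(e\theta_z/j)^j\le e\sqrt n\;\mathbb Q(J_z=j).$$
Thus w.h.p. under $\mathbb P$, every $J_z$ with $z\in\mathcal Z$ takes a value of $\mathbb Q$-probability at least $e^{-\ell^2}$, and all other $J_z$ vanish. Any such vector $J$ has $\mathbb Q$-probability at least $\frac12e^{-\ell^2|\mathcal Z|}$. Up to a negligible term, therefore,
$$\mathbb P(E)\le2e^{\ell^2|\mathcal Z|}\,\mathbb Q(E)\le4\exp\big(O(\ell^4\sqrt T)-\ell^6\sqrt T/18\big),$$
which is negligible. ∎

### B.3. Proof of Lemma 10

Let $\Delta$ be the forward difference. Then
$$\sqrt\mu\,\Gamma_1R=(\mu+1)\Delta R_\mu+R_\mu,$$
$$\mu\,\Gamma_2R=(\mu+1)(\mu+2)\Delta^2R_\mu+4(\mu+1)\Delta R_\mu+(\mu+2)R_\mu.$$
For polynomials of degree at most $K$, Fact 15 therefore gives $|\Gamma_iR|\lesssim\|R\|_\infty$, with the norm taken on $[\mu,\mu+w]$. It also shows that $|R|\ge\|R\|_\infty/2$ at no fewer than $w/8K^2$ integers of this window.

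We have $\hat g_i(\mu)=\sum_{\nu=\mu}^{\mu+w}\kappa_{i,\mu}(\nu)\Phi_\nu$, where $\kappa=\kappa_{i,\mu}$ is the polynomial representing $\Gamma_i$ in the least-squares inner product. Hence
$$w\|\kappa\|_\infty^2\lesssim\sum_\nu\kappa(\nu)^2=\Gamma_i\kappa\lesssim\|\kappa\|_\infty,$$
and $\|\kappa\|_\infty\lesssim\mu^{-1/2}$.

For the bias, Fourier inversion gives $|\Delta^kP_x|\le\max_{u\ge0}u^ke^{-\lambda_xu^2/2}\le(k/\lambda_x)^{k/2}$. If $\lambda_x\ge\mu/2$, Newton's difference formula approximates $P_x$ on the window by a polynomial of degree $K$, with error at most
$$\binom w{K+1}\Big(\frac{K+1}{\lambda_x}\Big)^{(K+1)/2}\le\ell^{-\ell}.$$
If $\lambda_x<\mu/2$, then $P_x$ is negligible there. The fit reproduces polynomials, so $\mathbb E\hat g_i-g_i$ is negligible.

For $\nu$ in the window and $z_x(\mu)\le\ell$, we have $P_x(\nu)/P_x(\mu)\le(1+\ell/\sqrt\mu)^w\le e$. The other symbols contribute negligibly, so
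$$f_\nu\le ef_\mu+n^{-10}.\tag{7}$$
Thus $\hat g_i(\mu)$ is a sum of independent terms of size $\widetilde O(\mu^{-1/2})$, with total variance $\widetilde O((f_\mu+n^{-10})\mu^{-1/2})$. Fact 13 proves (a).

Up to negligible bias, the sum in (b) is $\sum_x(\psi(N_x)-\mathbb E\psi(N_x))$, where $\psi(\nu)=\sum c_{i,\mu}\kappa_{i,\mu}(\nu)$ runs over the windows containing $\nu$. There are $O(\sqrt\nu)$ such windows, all with $\mu\ge\nu/2$. By (7), $|\psi(\nu)|\lesssim(1+f_\nu)^{-1}+\mathbb 1[\nu>\sqrt n]$. The total variance is $\widetilde O(\sqrt n)$ by (6), and Fact 13 proves (b). ∎

### B.4. Proof of Lemma 11

Note that $\sum_{\mathcal I_T}\rho_\mu\lesssim\sqrt T$. By Lemma 10(a) and (1), $\hat g_0+\rho\ge(f+\rho)/2$ and $|\hat g_1|,|\hat g_2|\lesssim f+\rho$. Hence $|\hat s_\mu|\lesssim1$. For live $\mu$, comparing both $\hat s_\mu$ and $s_\mu$ with $g_1/(f+\rho)$ gives
$$(\hat s_\mu-s_\mu)^2\lesssim\frac{\rho_\mu}{f_\mu+\rho_\mu}.$$
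The quantity $\sum\Phi_\mu\rho_\mu/(f_\mu+\rho_\mu)$ is a sum over symbols of independent $[0,1]$ variables, with mean at most $\sum\rho_\mu$. Fact 13 gives the bound on $\sum e_\mu^2$.

For $j\le2$, the $j$th derivative of $\omega_\mu(u)(1-e^{-u})$ is $O(\min(1,u)u^{-j})$. So wherever $|b|,|c|\lesssim u$,
$$|H_\mu|\lesssim u,\qquad\|\nabla H_\mu\|\lesssim\frac1{1+u},\qquad\|\nabla^2H_\mu\|\lesssim\frac1u.$$
It follows that $H_\mu(f+\rho,g_1,g_2)=\omega_\mu(f)(1-e^{-f})v\pm\widetilde O(\rho)$, by the second bound for live $\mu$ and by the first otherwise.

Now expand each term of $\hat V_\beta$ about $(f+\rho,g_1,g_2)$. By Lemma 10(a), each quadratic remainder is $\widetilde O(\rho_\mu)$. By Lemma 10(b), the linear terms total $\widetilde O(n^{1/4})$. Lemma 8 and $n^{1/4}\le\sqrt T$ finish the proof. ∎

### B.5. Proof of Lemma 12

Put $\mu_0=n^{1/12}$ and let $\mu<\mu_0$. The difference $nM_\mu-(\mu+1)\Phi_{\mu+1}$ is the sum of the independent centered variables $\lambda_x\mathbb 1[N_x=\mu]-(\mu+1)\mathbb 1[N_x=\mu+1]$. W.h.p. those with $\lambda_x>2\mu_0$ vanish. The others are $O(\mu_0)$ and have variance $O(\mu_0^2P_x(\mu+1))$.

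Applying Fact 13 to this sum and to $\Phi_{\mu+1}$ shows that the squared difference is $\widetilde O(\mu_0^2(1+\Phi_{\mu+1}))$. For $\mu>T$, Claim 17 gives $n(M_\mu-F_\mu)^2/F_\mu\le\ell^2\Phi_\mu$. Summing over $\mathcal S$,
$$n\sum_{\mu<\mu_0}\frac{(M_\mu-F_\mu)^2}{F_\mu}\lesssim n^{1/4},\qquad n\sum_{\mu>t}\frac{(M_\mu-F_\mu)^2}{F_\mu}\lesssim\frac nt\quad(t\ge T).\tag{8}$$
These sums dominate the corresponding terms of $nD(M\|F)$.

For occupied $\mu\in\mathcal I_T$, both $nM_\mu$ and $nF_\mu$ equal $\mu\Phi_\mu(1\pm\widetilde O(\mu^{-1/2}))$, and
$$n(M_\mu-F_\mu)=\sqrt{\mu\Phi_\mu}\,(Y_\mu-e_\mu).\tag{9}$$
By Taylor's theorem, the $\mu$th term of $nD(M\|F)$ is $\frac12(Y_\mu-e_\mu)^2(1\pm\widetilde O(\mu^{-1/2}))$. Each of $\sum e_\mu^2$, $|\sum e_\mu Y_\mu|$ and $\sum Y_\mu^2/\sqrt\mu$ is $\widetilde O(\sqrt T)$, by Lemma 11, Lemma 9 with $b=e$, and Claim 17 respectively. Lemma 11 with $\beta=0$ now gives (a).

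In (b), $\Sigma=O(1)$ because $\sum\mu\Phi_\mu\le2n$. The bound on $D(M\|F)$ follows from (a) and (8). For the last inequality, apply Lemma 9 with $b_\mu=h_\mu\sqrt{\mu\Phi_\mu}/n$ to the $Y$ part of (9). Apply Cauchy–Schwarz to the $e$ part and to the two ranges in (8). ∎

### B.6. Proof of Theorem 3(a)

Take $T=\sqrt n$ and $q=\bar F$. The correction in (3) is observable, so it suffices to treat $nD(M\|F)$. Lemma 12(a) estimates the terms with $\mu\le\sqrt n$ to within $\widetilde O(n^{1/4})$. Their sum is $\widetilde O(\sqrt n)$ by Lemma 11 and Claim 17. By (8), the terms with $\mu>\sqrt n$ total $\widetilde O(\sqrt n)$, and those with $\mu>n^{3/4}$ total $\widetilde O(n^{1/4})$.

It remains to estimate the terms in $\mathcal J=\mathcal I\setminus\mathcal I_T$. By Taylor's theorem, twice their sum is within $\widetilde O(n^{1/4})$ of
$$\sum_{\mathcal J}(Y_\mu+\sqrt{\Phi_\mu}s_\mu)^2=\sum_{\mathcal J}Y_\mu^2+\sum_{x:N_x\in\mathcal J}\big(2s_{N_x}z_x(N_x)-s_{N_x}^2\big).$$
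The last sum has mean $\sum_{\mathcal J}f_\mu s_\mu^2$. After discarding terms with $|z_x|>\ell$ by (1), it is within $\widetilde O(n^{1/4})$ of that mean by (6) and Fact 13. With Lemma 8, the display equals $\sum_{\mathcal J}G(g_0,g_1,g_2)\pm\widetilde O(n^{1/4})$, where
$$G(u,b,c)=c\,\frac{1-e^{-u}}u+b^2\,\frac{u-1+e^{-u}}{u^2}=\int_0^1\big(c+b^2(1-y)\big)e^{-uy}\,dy.$$

Unlike $H_\mu$, the function $G$ is smooth at $u=0$. For $u\ge-1$ and $|b|,|c|\lesssim2+u$, its gradient is $\widetilde O(1)$ and its Hessian is $\widetilde O(1/(2+u))$. Replace $g$ by $\hat g$ and expand. The linear terms total $\widetilde O(n^{1/4})$ by Lemma 10(b). By Lemma 10(a) and (6), the remainders total
$$\widetilde O\Big(\sum_{\mathcal J}\frac{\rho_\mu(f_\mu+\rho_\mu)}{1+f_\mu}\Big)=\widetilde O(n^{1/4}).$$
So we may take
$$B=\frac1{2n}\Big(\hat V_0+\sum_{\mathcal J}G(\hat g_0,\hat g_1,\hat g_2)\Big)-(\Sigma-1-\ln\Sigma).\qquad∎$$

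### B.7. Proof of Theorem 6

Take $T=n^{2/3}$ and $\beta=\sqrt n$. Write $\omega_\mu=\omega_\mu(f_\mu)$ and $Q=\sum\omega_\mu Y_\mu^2$, with sums over occupied $\mu\in\mathcal I_T$. By Claim 17,
$$\sum\frac{\mu\Phi_\mu}{\omega_\mu}\lesssim\sum(\mu\Phi_\mu+\sqrt n)\lesssim n,\qquad\omega_\mu\le\sqrt{\omega_\mu}\lesssim n^{-1/4}\sqrt{\mu\Phi_\mu}.\tag{10}$$
Cauchy–Schwarz, (8), (9) and Lemma 11 give $\|M-F\|_1\lesssim\sqrt{Q/n}+n^{-1/3}$. For a large constant $C$, set
$$U=\|q-F\|_1+\ell^C\sqrt{(|\hat V_\beta|+n^{1/3})/n}.$$
By Lemma 11 and the triangle inequality, $r\le U\le r+\widetilde O(\sqrt{Q/n}+n^{-1/3})$.

It remains to bound $Q$ in terms of $r$. Let $Y^*\lesssim1$ be the deterministic bound on $|Y_\mu|$ in Claim 17. Let $t_\mu$ be $(nq_\mu-\Phi_\mu(\mu+\sqrt\mu s_\mu))/\sqrt{\mu\Phi_\mu}$, clipped to $[-Y^*,Y^*]$. By (2), $|Y_\mu-t_\mu|\le n|M_\mu-q_\mu|/\sqrt{\mu\Phi_\mu}$, so (10) yields
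$$\sum\omega_\mu(Y_\mu-t_\mu)^2\le2Y^*\sum\omega_\mu|Y_\mu-t_\mu|\lesssim n^{3/4}r.$$
The vector $t$ is a function of the profile. With $a^2=\sum\omega_\mu t_\mu^2$, Lemma 9 gives
$$Q-\sum\omega_\mu(Y_\mu-t_\mu)^2=2\sum\omega_\mu t_\mu Y_\mu-a^2\le\widetilde O(n^{1/6})\,a-a^2\le\widetilde O(n^{1/3}).$$
Hence $Q\lesssim n^{3/4}r+n^{1/3}$, as required. ∎

## Appendix C. Lower bounds

Here the sample size is exactly $n$, and $c$ denotes positive absolute constants. Both constructions move mass within pairs of symbols. The likelihood $\prod p_x^{N_x}$ factors over the pairs, so independent priors give independent posteriors.

### C.1. Proofs of Theorems 2 and 7(b)

Let $k=2\lfloor n^{1/3}/\ell\rfloor$ and $L=2n/3k=\Theta(n^{2/3}\ell)$. Let $L_1,\dots,L_k$ be equally spaced from $L$ to $2L$, so they sum to $n$. For $\sigma\in\{\pm1\}^{k/2}$, define
$$np^\sigma_{2i-1}=L_{2i-1}+\sigma_i\sqrt L,\qquad np^\sigma_{2i}=L_{2i}-\sigma_i\sqrt L.$$
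Define $q^\sigma$ in the same way with $\epsilon L$ in place of $\sqrt L$, and note that $\epsilon L\ge2\sqrt L$. The spacing of the $L_x$ is $\Omega(\ell^{3/2}\sqrt L)$, so w.h.p. $0<N_1<\dots<N_k$. On this event the profile determines all the $N_x$.

Draw $\sigma$ uniformly, draw $X^n$ from $p^\sigma$, and draw $\tau$ independently from the posterior of $\sigma$ given $X^n$. Give the auditor the vector with mass $q^\tau_x$ at the $x$th smallest occupied multiplicity, or the uniform vector if the number of these is not $k$. Making it regular changes the losses below by $O(n^{-2})$.

This experiment has two readings:

- Given $\tau$, the sample comes from $p^\tau$ and the estimator is deterministic and label-invariant. W.h.p. its loss is $D(p^\tau\|q^\tau)$.
- Given $\sigma$, the sample comes from $p^\sigma$, and w.h.p. the estimator agrees with a randomized function of the profile. W.h.p. its loss is $D(p^\sigma\|q^\tau)$.

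Both losses are $\Theta(\epsilon^2)$.

With probability at least $0.9$, we have $\sum(N_x-L_x)^2\le40kL$. Then at least half the pairs have both deviations $O(\sqrt L)$. For such a pair the log-likelihood ratio of the two signs is
$$2\sqrt L\Big(\frac{N_{2i-1}}{L_{2i-1}}-\frac{N_{2i}}{L_{2i}}\Big)+O(1)=O(1).$$
Hence, with probability at least $0.89$, the vectors $\sigma$ and $\tau$ differ in at least $ck$ places. In that case
$$D(p^\sigma\|q^\tau)-D(p^\tau\|q^\tau)=D(p^\sigma\|p^\tau)+\sum_x(p_x^\tau-p_x^\sigma)\ln\frac{q^\tau_x}{p^\tau_x}\ge\frac{c\epsilon}{\sqrt L},$$
because every nonzero term of the sum is at least $c\epsilon\sqrt L/n$.

The auditor returns the same number in both readings. In one of them it therefore errs by $\widetilde\Omega(\epsilon n^{-1/3})$ with probability at least $0.44$. Fixing the corresponding signs proves Theorem 2.

For Theorem 7(b), use $p^\tau$ in place of $q^\tau$, without regularizing. In the second reading the $\ell_1$ error is at least $c/\sqrt L$ with probability at least $0.88$. Validity forces $U\ge c/\sqrt L$ with probability at least $0.77$. In the first reading $q=M$ w.h.p., and we fix a suitable $\tau$. ∎

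### C.2. Clustered distributions

The next construction adapts the one behind the lower bound of Acharya et al. Let $t=\lfloor n^{1/4}/\ell\rfloor$ and $L=n/3t^2=\Theta(\sqrt n\,\ell^2)$. Take $t$ centers $L_j$ equally spaced from $L$ to $2L$, and assign $t$ pairs of symbols to each. Pair $i$ at center $L_j$ has probabilities $(L_j\pm\theta_i\sqrt L)/n$, where $\theta_i\in[-1,1]$.

The centers are $\Omega(\ell^2\sqrt L)$ apart, so w.h.p. every multiplicity is positive and nearest to its own center. Let $q^\circ_\mu$ be proportional to $\Phi_\mu$ times the center nearest $\mu$, with $q^\circ_0=0$. Then w.h.p.
$$\|M-q^\circ\|_1\le\frac{2\sqrt L}n\sum_i|\theta_i|.\tag{11}$$

Call a pair *clean* if its multiplicities $N,N'$ satisfy $\Phi_N=\Phi_{N'}=1$, $N+N'\le5L$, and $|N-N'|\le100\sqrt L$. Conditioning on their total shows that two symbols at one center have equal multiplicities with probability $O(L^{-1/2})$. Also $t/\sqrt L=o(1)$ and $\mathbb E(N-N')^2\le8L$.

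A pair therefore fails to be clean with probability at most $10^{-3}$. With probability at least $0.99$, at least $90\%$ of the pairs are clean.

The likelihood of a pair is proportional to $(1+\alpha\theta_i)^N(1-\alpha\theta_i)^{N'}$, where $\alpha=\sqrt L/L_j\le L^{-1/2}$. For a clean pair it varies by at most a constant factor over $\theta_i\in[-1,1]$.

### C.3. Proof of Theorem 3(b)

Draw the $\theta_i$ independently and uniformly from $\{-1,0,1\}$. Condition on a sample with at least $0.9t^2$ clean pairs, on $q$ and $B$, and on the parameters of the other pairs. The clean parameters remain independent, and take each value with probability at least $c$.

The loss is a constant plus $\sum\phi_i(\theta_i)$ over clean pairs, where $\phi_i$ collects the two terms of $D(M\|q)$ belonging to pair $i$. If $p_+,p_-$ are the pair's probabilities, then whatever $q$ is,
$$\phi_i''=\frac L{n^2}\Big(\frac1{p_+}+\frac1{p_-}\Big)\ge\frac1n.$$
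So two of the three values of $\phi_i$ differ by at least $1/2n$.

Write each posterior as a mixture in which a fair choice between these two values has weight $c$, and condition on the mixture components. W.h.p., $\Omega(t^2)$ pairs use the fair choice. By Fact 16, for a small constant $c'$, the loss lies within $c't/n$ of $B$ with conditional probability at most $0.1$. Since $t/n=\widetilde\Omega(n^{-3/4})$, fixing a suitable $\theta$ proves the claim. ∎

### C.4. Proof of Theorem 7(a)

We use priors with matching moments, as in Lepski et al. (1999). As in Canonne et al. (2022), a few large perturbations conceal many small ones.

Let $K=\lceil\ell\rceil$, and define $\gamma>0$ by $\gamma^2K^4=rn^{1/4}/\ell\le1/\ell$. By Fact 15, the functional
$$R\mapsto\tfrac12\big(R(\gamma)+R(-\gamma)\big)-R(0)$$
has norm at most $\gamma^2K^4$ on polynomials of degree at most $K$, under the supremum norm on $[-1,1]$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\psi^+-\psi^-$ of total mass zero and total variation at most $\gamma^2K^4$. The probability measures
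$$\nu_0\propto\delta_0+\psi^+,\qquad\nu_1\propto\tfrac12(\delta_\gamma+\delta_{-\gamma})+\psi^-$$
therefore share their first $K$ moments. Draw the $\theta_i$ independently from one of them.

**The two priors are indistinguishable.** The sequence of pairs sampled has a law independent of $\theta$. Given that a pair is sampled $m\le5L$ times, the choices within it have density $\prod_{a\le m}(1+\alpha\theta_i\xi_a)$ relative to uniform signs $\xi_a$. By Parseval's identity, the two mixture densities have squared $L^2$ distance at most
$$4\sum_{j>K}\binom mj\alpha^{2j}\le4\sum_{j>K}\frac{5^j}{j!},$$
which is negligible. W.h.p. every pair has $m\le5L$. Summing over pairs, the two laws of $X^n$ are negligibly far apart in total variation.

**Under $\nu_1$ every estimator errs.** Reveal which pairs came from the $\pm\gamma$ component. With probability at least $0.98$, at least half the pairs are of this kind and clean. Their signs are independent under the posterior, and each sign has probability at least $c$.

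At the multiplicity of such a pair's first symbol, $M_\mu=(L_j\pm\gamma\sqrt L)/n$. Any estimate misses one of these two values by at least $\gamma\sqrt L/n$. Hence any center has $\ell_1$ error at least $c\gamma/\sqrt L$ with probability at least $0.97$.

Validity now gives
$$U\ge c\gamma/\sqrt L=\Omega\big(\sqrt r\,n^{-1/8}\ell^{-3.5}\big)\tag{12}$$
with probability at least $0.87$ under $\nu_1$, and so at least $0.86$ under $\nu_0$.

**Under $\nu_0$ rounding is accurate.** The right side of (11) has mean at most $\gamma^2K^4/\sqrt L=O(r/\ell^2)$, so it is at most $r$ with probability $1-o(1)$. Some fixed $\theta$ therefore makes it at most $r$ and also satisfies (12) with probability at least $1/2$. ∎
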